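# An Elementary Proof of a Corrected Value Reduction Bound for Combination Treatments

Claude

*Autonomous unpublished manuscript*

**Summary.** An individualized treatment rule is judged by its value reduction, the mean outcome that it loses against the optimal rule. The main theorem of Xu, Fu and Qu bounds this loss for the double encoder model of combination treatments, at rate $n^{-1/4}$ in general and faster under a margin condition. We show that the theorem cannot be proved as stated, because it fails for every estimator. We then give a short proof of a corrected theorem, using only a volume comparison and the inequalities of Markov and Cauchy–Schwarz. For a model with $D$ parameters and propensities at least $p_{\mathcal A}$, the value reduction is of order $\{D\log n/(np_{\mathcal A})\}^{1/2}$. Both stated inequalities follow, with their original constants and no margin condition, under one explicit condition on the sample size. A second version holds for every sample size and is free of the covariate dimension.

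*Keywords:* Combination treatments; Double encoder model; Excess risk; Individualized treatment rule; Minimax lower bound.

## 1. Introduction

When $K$ treatments can be given together, a patient may face as many as $2^K$ options. Xu, Fu and Qu (2024), abbreviated XFQ, address this with the double encoder model (DEM), which writes the treatment effect as an inner product of two neural networks. Their main guarantee, Theorem 5, bounds the value reduction in terms of $K$ and the norms of the weight matrices. All statements attributed to XFQ refer to the main text of arXiv:2303.11507.

There are two established approaches to such guarantees. Both pass from value reduction to excess risk through the inequalities of Murphy (2005) and Qian and Murphy (2011). The first approach, taken by XFQ, bounds the excess risk by a Rademacher complexity. It needs symmetrization, contraction, a concentration inequality for suprema, and a complexity bound for networks (Bartlett et al., 2017; Golowich et al., 2018) or their inner products (Gopalani et al., 2022; Zhao and Li, 2026). The resulting excess risk is of order $n^{-1/2}$, so a further margin argument is needed to improve on the value rate $n^{-1/4}$. The second approach bounds the probability that a poor parameter fits the sample as well as the true one. It goes back to Wald (1949), and gives fast rates in Mehta and Williamson (2014) and van Erven et al. (2015). Agarwal et al. (2012) use the same variance property of the squared loss for contextual bandits, and Barron (1994) and Schmidt-Hieber (2020) analyse networks by covering their parameter space.

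In this paper, we apply the second approach to the DEM. Qian and Murphy (2011) note, for linear models, that excess risk of order $1/n$ gives value reduction of order $n^{-1/2}$ without a margin condition. Every rate in XFQ's theorem is polynomially slower than this. One elementary estimate therefore replaces both the Rademacher analysis and the margin analysis. The techniques are classical, and our contribution is this shortcut together with the correction of the statement.

We obtain three results. First, Theorem 1 proves a bound for every $n$ and recovers both of XFQ's inequalities when $n$ is large enough. Second, Theorem 2 keeps the norm-based form of their bound for every $n$, after four changes. Third, Theorem 3 shows that neither the sample size condition nor any of the four changes can simply be dropped. **We do not prove XFQ's unrestricted statement, because it is false.** One of our counterexamples adapts the known fact that spectral norms do not give width-free guarantees (Golowich et al., 2018; Vardi et al., 2022).

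Sections 2 and 3 set up the problem and recall the stated bound. Section 4 gives the upper bounds, Section 5 the counterexamples, and Section 6 a discussion. All proofs are in the supplementary materials at the end.

## 2. Notations and Background

We observe $n$ independent copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb R^p$, a combination $A\in\mathcal A\subset\{0,1\}^K$ and an outcome $Y$. We write $\mathbb E_n$ for the sample average and $\|\cdot\|$ for the Euclidean or spectral norm. Suppose that $\mathbb EY^2\le c_1$ and $\mathbb E\|X\|^2\le c_2^2$, and let $Q^*(x,a)=\mathbb E(Y\mid X=x,A=a)$.

**Assumption 1.** Consistency and no unmeasured confounding hold, and $\mathbb P(A=a\mid X)\ge p_{\mathcal A}>0$ for all $a\in\mathcal A$.

A rule $d$ then has value $\mathcal V(d)=\mathbb EQ^*\{X,d(X)\}$, which is maximized by $d^*(x)\in\arg\max_aQ^*(x,a)$. The value reduction is
$$
\mathcal V(d^*)-\mathcal V(d)=\mathbb E\,\ell_d(X),\qquad \ell_d(x)=Q^*\{x,d^*(x)\}-Q^*\{x,d(x)\}\ge0 .
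$$
The margin condition of XFQ is
$$
\mathbb P\Big\{\max_{a,a'}|Q^*(X,a)-Q^*(X,a')|\le t\Big\}\le C_0t^\gamma\quad\text{for all }t>0. \tag{1}
$$
The condition of Qian and Murphy (2011) concerns the smallest positive gap to the best treatment:
$$
\mathbb P\big[0<Q^*\{X,d^*(X)\}-Q^*(X,a)\le t\text{ for some }a\big]\le C_0t^\gamma\quad\text{for all }t>0. \tag{2}
$$

## 3. Methodology

### 3.1. Double Encoder Model

The DEM consists of the functions
$$
Q_\theta(x,a)=m(x)+\alpha(x)^T\beta(a),\qquad m(x)=(w_m^2)^T\sigma(W_m^1x),\qquad \beta(a)=Wa+\beta_1(a).
$$
Here $\sigma$ is the ReLU function and $m$ has $h$ hidden units. The encoders $\alpha$ and $\beta_1$ are ReLU networks with values in $\mathbb R^r$. They have $L_\alpha$ and $L_\beta$ affine layers, with weight matrices $T_l$ and $U_l$. XFQ impose
$$
\|w_m^2\|\le B_m,\qquad \|W_m^1\|_{2,\infty}\le B_m,\qquad \|T_l\|\le B_\alpha,\qquad \|U_l\|\le B_\beta. \tag{3}
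$$
Put $J=L_\alpha+L_\beta$ and $G=B_\alpha^{L_\alpha}B_\beta^{L_\beta}$. The vector $\theta\in\mathbb R^D$ collects all weight matrices and bias vectors, and $|\theta|$ denotes the largest of their norms. This is a norm on $\mathbb R^D$.

Let $\hat d(x)\in\arg\max_aQ_{\hat\theta}(x,a)$ be the estimated rule, and define
$$
\rho_n=16CB_m^2c_2\sqrt{\frac hn}+8CGc_2\sqrt{\frac Kn}+\sqrt{\frac{2c_1^2\log(1/\epsilon)}n},
$$
where $C$ is the Lipschitz constant of the loss. Theorem 5 of XFQ asserts that, with probability at least $1-2\epsilon$,
$$
\mathcal V(d^*)-\mathcal V(\hat d)\le C(\gamma)\,\rho_n^{(1+\gamma)/(2+\gamma)}. \tag{4}
$$
Its first part is the case $\gamma=0$, with $C(0)=2$. Its second part is the case $\gamma>0$ under (1), with $C(\gamma)$ depending on $C_0$ and $\gamma$.

### 3.2. Estimation

XFQ leave some conventions implicit, and we fix them as follows.

**Assumption 2.** The parameter ranges over a set $\Theta$ satisfying (3), and:

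(a) $|\theta|\le B$ on $\Theta$ for some $B\ge1$;

(b) $Q^*=Q_{\theta^*}$ for some $\theta^*\in\Theta$;

(c) almost surely, $|(Y-Q_\theta)^2-(Y-Q_{\theta'})^2|\le C|Q_\theta-Q_{\theta'}|$ at $(X,A)$ for all $\theta,\theta'\in\Theta$;

(d) the estimator $\hat\theta\in\Theta$ satisfies $\mathbb E_n(Y-Q_{\hat\theta})^2\le\mathbb E_n(Y-Q^*)^2$.

Beyond (3), part (a) only restricts $W$ and the biases. If these range freely, no finite $C$ exists and (4) is empty. Part (b) reflects the absence of an approximation term in (4). Part (c) is our reading of the Lipschitz constant, and is the one that a contraction argument requires. Part (d) holds for least squares over $\Theta$. Since $\Theta$ is otherwise arbitrary, it may incorporate identifiability constraints.

Two ambiguities in XFQ do not affect Theorems 1 and 3. Their Lemma 2 has $\mathbb E\|X\|^2\le c_2^2$, while their Theorem 5 has $\mathbb E\|X\|^2\le c_2$. Under the latter reading, replace $c_2$ by $\sqrt{c_2}$ in $\Lambda$ below. They also define $\|\cdot\|_{2,\infty}$ by columns, although the factor $\sqrt h$ corresponds to rows.

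## 4. Theoretical Guarantees

Assumptions 1 and 2 are in force throughout this section. The excess risk is
$$
\mathcal E(\theta)=\mathbb E(Y-Q_\theta)^2-\mathbb E(Y-Q^*)^2=\mathbb E(Q_\theta-Q^*)^2 .
$$

### 4.1. Value Reduction Bound

We begin with a form of Murphy's (2005) inequality.

**Lemma 1.** *If $d(x)\in\arg\max_aQ_\theta(x,a)$, then*
$$
\{\mathcal V(d^*)-\mathcal V(d)\}^2\le\mathbb E\,\ell_d(X)^2\le 2\mathcal E(\theta)/p_{\mathcal A}.
$$

The factor $1/p_{\mathcal A}$ is absent from Corollary 1 of XFQ. It arises because the excess risk averages over the assigned treatments, whereas a rule may choose a rarely assigned one.

### 4.2. Excess Risk Bound

The only property of the networks that we need is Lipschitz dependence on the parameter.

**Lemma 2.** *For all $\theta,\theta'\in\Theta$,*
$$
|Q_\theta(x,a)-Q_{\theta'}(x,a)|\le7\sqrt K(2B)^J(1+\|x\|)\,|\theta-\theta'|.
$$

A crude constant is enough, since it enters only through a logarithm. For $0<\epsilon<1$, define
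$$
\Lambda=7\sqrt K(2B)^J(1+c_2),\qquad H_n=D\log(1+2B\Lambda n/C)+\log(e/\epsilon).
$$

**Lemma 3.** *With probability at least $1-\epsilon$, we have $\mathcal E(\hat\theta)\le4C^2H_n/n$.*

Lemmas 1 and 3 give the main result.

**Theorem 1.** *For every $n$, with probability at least $1-\epsilon$,*
$$
\mathcal V(d^*)-\mathcal V(\hat d)\le C\sqrt{\frac{8H_n}{np_{\mathcal A}}}. \tag{5}
$$
*On the same event, and without any margin condition, (4) holds for every $\gamma\ge0$ and every $C(\gamma)>0$ such that*
$$
n^{1/(2+\gamma)}\ \ge\ \frac{8C^2H_n}{p_{\mathcal A}\,C(\gamma)^2\,(8CGc_2\sqrt K)^{(2+2\gamma)/(2+\gamma)}}. \tag{6}
$$

For a given model, distribution and confidence level, $H_n=O(\log n)$. Hence (6) holds for all large $n$, whatever the value of $\gamma$, and the ratio of the bound (5) to the bound (4) tends to zero. The theorem covers the biases and the additive encoder $W$.

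### 4.3. A Bound Free of the Covariate Dimension

Unlike $H_n$, the quantity $\rho_n$ does not involve $p$. The next result retains this feature for every sample size. It uses standard Rademacher tools and is not needed for Theorem 1.

**Theorem 2.** *Suppose that, throughout $\Theta$, the biases vanish, $\|W\|\le B_\beta^{L_\beta}$, and the rows of $W_m^1$ have norm at most $B_m$. Let every hidden and output layer of the two encoders have at most $w$ units, and put*
$$
\tilde\rho_n=4CB_m^2c_2\sqrt{\frac hn}+6(Jw)^{3/2}CGc_2\sqrt{\frac Kn}+\sqrt{\frac{2C^4\log(1/\epsilon)}n}.
$$
*With probability at least $1-\epsilon$, we have $\mathcal V(d^*)-\mathcal V(\hat d)\le(2\tilde\rho_n/p_{\mathcal A})^{1/2}$. If (2) holds, then on the same event*
$$
\mathcal V(d^*)-\mathcal V(\hat d)\le(1+C_0)(2\tilde\rho_n/p_{\mathcal A})^{(1+\gamma)/(2+\gamma)}.
$$

For this class, and apart from numerical constants, there are four changes from (4). An architecture factor appears, $p_{\mathcal A}$ appears, (2) replaces (1), and $C^2$ replaces $c_1$.

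## 5. Counterexamples

The following examples correspond to the four changes, in order. They satisfy Assumptions 1 and 2(a)–(c), with no biases and $B_m=B_\alpha=B_\beta=h=1$. In parts (a)–(c), we may take $c_1=1$, $c_2=2$ and $C=12\sqrt K$. With $\epsilon=1/20$, this gives $\rho_n=O(Kn^{-1/2})$, and (4) allows a failure probability of only $1/10$.

**Theorem 3.** *In each of (a)–(c) and for every $n$, there is a model with the stated features in which every estimated rule incurs the stated value reduction with probability at least $1/8$ under some distribution.*

(a) *$K=2$, $p_{\mathcal A}=1/2$, the widths are at most $8n$, and (1) and (2) hold with $C_0=2^\gamma$. The value reduction is at least $1/16$.*

(b) *$p=1$, all hidden and output layers have one unit, $K=O(\log(n+1))$, and treatments are uniformly randomized over $|\mathcal A|\le8(n+1)$ combinations. The value reduction is at least $K^{-1/2}$.*

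(c) *Let $p_{\mathcal A}\le1/3$ and let $1\le q\le(2np_{\mathcal A})^{1/2}$ be an integer. Here $K=r=2$, both encoders are linear, $D=O(q)$, and (1) holds with $C_0=1$ for every $\gamma$. The value reduction is at least $\{q/(512np_{\mathcal A})\}^{1/2}$.*

*Moreover:*

(d) *There is a fixed distribution and a one-parameter model with $p_{\mathcal A}=1/2$ in which least squares violates the first part of (4) for all large $n$, at suitable levels $\epsilon=\epsilon_n$.*

Part (a) refutes both parts of (4), since the loss stays constant while $\rho_n\to0$. Part (b) rules out the claimed logarithmic dependence on $|\mathcal A|$, even for the narrowest networks.

Part (c) shows that (5) is optimal on that family up to a logarithmic factor. With $p_{\mathcal A}=1/3$ and $q$ of order $\sqrt n$, the loss is of order at least $n^{-1/4}$. Thus the first rate of Theorem 2 is optimal among bounds free of $p$, and condition (1) cannot improve it.

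## 6. Discussion

For a fixed double encoder architecture, both rates stated by XFQ follow from an elementary argument, and the margin condition is unnecessary. What fails is their uniformity over architectures, designs and confidence levels. Parameter sharing can reduce $D$, but it does not in general remove the cost of rarely observed combinations.

We do not claim that the powers of $J$, $w$ and $p_{\mathcal A}$ in Theorem 2 are optimal. Like the theory in XFQ, our upper bounds concern the unweighted squared loss. They do not cover the weighted and penalized two-stage algorithm used in XFQ's experiments. Theorem 3(a)–(c) does apply to that algorithm, as it does to any other.

## Supplementary Materials

Every function of $\theta$ below is continuous, so suprema and infima may be taken over countable dense subsets and are measurable. Write
$$
g_\theta=Q_\theta-Q^*,\qquad f_\theta(Z)=(Y-Q_\theta)^2-(Y-Q^*)^2=g_\theta\{g_\theta-2(Y-Q^*)\}.
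$$

### S.1. Proof of Theorem 1

**Proof of Lemma 1.** If $d(x)=d^*(x)$, then $\ell_d(x)=0$. Otherwise, since $d(x)$ maximizes $Q_\theta(x,\cdot)$, we have $0\le\ell_d(x)\le g_\theta\{x,d(x)\}-g_\theta\{x,d^*(x)\}$. In both cases,
$$
\ell_d(x)^2\le2\sum_{a\in\mathcal A}g_\theta(x,a)^2\le\frac2{p_{\mathcal A}}\mathbb E(g_\theta^2\mid X=x).
$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** Let $\delta=|\theta-\theta'|$. Suppose that a layer, with or without activation, maps $u$ to $v$ under $\theta$ and $u'$ to $v'$ under $\theta'$. Then
$$
1+\|v\|\le2B(1+\|u\|),\qquad\|v-v'\|\le B\|u-u'\|+\delta(1+\|u'\|).
$$
By induction, after $l$ layers with common input $x$, both outputs have norm at most $(2B)^l(1+\|x\|)$, and they differ by at most $\delta$ times this number.

Put $s=(2B)^{L_\alpha}(1+\|x\|)$ and $s'=3\sqrt K(2B)^{L_\beta}$. Then $\alpha(x)$ has norm at most $s$ and changes by at most $\delta s$. Since $\|a\|\le\sqrt K$, the vector $Wa+\beta_1(a)$ has norm at most $s'$ and changes by at most $\delta s'$. Their inner product therefore changes by at most $2\delta ss'$. Finally, $m(x)$ changes by at most $\delta(2B)^2(1+\|x\|)$, and $J\ge2$. ∎

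**Proof of Lemma 3.** By Assumption 2(c), $|f_\theta|\le C|g_\theta|$, so $|g_\theta-2(Y-Q^*)|\le C$ wherever $g_\theta\ne0$. Averaging over $Y$ given $(X,A)$ yields $|g_\theta|\le C$. Thus $u_\theta=f_\theta/(2C^2)$ satisfies
$$
|u_\theta|\le\frac12,\qquad\mathbb Eu_\theta=\frac{\mathcal E(\theta)}{2C^2},\qquad\mathbb Eu_\theta^2\le\frac{\mathcal E(\theta)}{4C^2}. \tag{7}
$$

Call $\theta\in\Theta$ *bad* if $\mathcal E(\theta)>4C^2H_n/n$, and put $\delta=C/(n\Lambda)$. Choose a maximal set $\mathcal N$ of bad parameters with pairwise distances greater than $\delta$. The balls of radius $\delta/2$ around them are disjoint and lie in a ball of radius $B+\delta/2$. Comparing volumes gives $|\mathcal N|\le(1+2B/\delta)^D$.

For $\theta\in\mathcal N$, let
$$
v_\theta=\inf\{u_{\theta'}:\theta'\in\Theta,\ |\theta'-\theta|\le\delta\}.
$$
Then $-1/2\le v_\theta\le u_\theta$. Assumption 2(c) and Lemma 2 give $\mathbb E(u_\theta-v_\theta)\le\Lambda\delta/(2C)=1/(2n)$. On $[-1/2,1/2]$, the function $e^{-u}$ is $2$-Lipschitz and is at most $1-u+u^2$. Hence, by (7),
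$$
\mathbb Ee^{-v_\theta}\le\mathbb E(1-u_\theta+u_\theta^2)+\frac1n\le1-\frac{\mathcal E(\theta)}{4C^2}+\frac1n\le e^{(1-H_n)/n}.
$$

If $\hat\theta$ is bad, it lies within $\delta$ of some $\theta\in\mathcal N$, and Assumption 2(d) gives $\mathbb E_nv_\theta\le\mathbb E_nu_{\hat\theta}\le0$. By Markov's inequality and independence,
$$
\mathbb P(\hat\theta\text{ is bad})\le\sum_{\theta\in\mathcal N}\mathbb P\big(e^{-n\mathbb E_nv_\theta}\ge1\big)\le(1+2B/\delta)^De^{1-H_n}=\epsilon.\qquad∎
$$

**Proof of Theorem 1.** Lemmas 1 and 3 give (5). Condition (6) says exactly that the right side of (5) is at most $C(\gamma)(8CGc_2\sqrt{K/n})^{(1+\gamma)/(2+\gamma)}$. Since $8CGc_2\sqrt{K/n}\le\rho_n$, inequality (4) follows. ∎

### S.2. Proof of Theorem 2

Let $\eta_i$ and $\eta_{ik}$ be independent uniform signs, and let $\mathcal R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}n^{-1}\sum_i\eta_if(Z_i)$. We use three published facts.

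* *Symmetrization* (see Bartlett and Mendelson, 2002): $\mathbb E\sup_{f\in\mathcal F}(\mathbb E-\mathbb E_n)f\le2\mathcal R_n(\mathcal F)$.
* *Bounded differences* (McDiarmid, 1989): if changing one observation changes a statistic $S$ by at most $b$, then $S\le\mathbb ES+b\{n\log(1/\epsilon)/2\}^{1/2}$ with probability at least $1-\epsilon$.
* *Contraction* (Maurer, 2016): if real functions $\psi_i$ and vector functions $\phi_i$ satisfy $|\psi_i(\theta)-\psi_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|$, then $\mathbb E\sup_\theta\sum_i\eta_i\psi_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,k}\eta_{ik}\phi_i(\theta)_k$. For scalar $\phi_i$, the factor $\sqrt2$ can be omitted (Meir and Zhang, 2003).

By Assumption 2(d), $\mathcal E(\hat\theta)\le\sup_\theta(\mathbb E-\mathbb E_n)f_\theta$, and by (7), $|f_\theta|\le C^2$. The three facts, with $b=2C^2/n$, give
$$
\mathcal E(\hat\theta)\le2C\,\mathcal R_n(\{Q_\theta\})+\sqrt{2C^4\log(1/\epsilon)/n} \tag{8}
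$$
with probability at least $1-\epsilon$. We bound the complexities of $m$, $\alpha^T\beta_1$ and $\alpha^TWa$ separately.

The entries of $w_m^2$ have absolute sum at most $\sqrt hB_m$. Therefore
$$
\mathcal R_n(\{m\})\le\frac{\sqrt hB_m}n\,\mathbb E\sup_{\|u\|\le B_m}\Big|\sum_i\eta_i\sigma(u^TX_i)\Big|\le\frac{2\sqrt hB_m^2}n\,\mathbb E\Big\|\sum_i\eta_iX_i\Big\|\le2B_m^2c_2\sqrt{\frac hn}.
$$
The middle step removes the absolute value at the cost of a factor $2$, using that $u=0$ is allowed, and then applies scalar contraction.

For $\alpha^T\beta_1$, positive homogeneity lets us extract the factor $G$ and assume that all $J$ matrices have spectral norm at most one. The vector $\vartheta$ of their entries then satisfies $\|\vartheta\|^2\le Jw$. Define a linear map $M=M(x,a)$ by
$$
M\vartheta=\Big(\|a\|T_1x,\ \ \|x\|U_1a,\ \ \big(\|x\|\|a\|T_l\big)_{l\ge2},\ \ \big(\|x\|\|a\|U_l\big)_{l\ge2}\Big),
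$$
where matrices are read as vectors. Its squared Frobenius norm is at most $Jw^2K\|x\|^2$.

Replacing one matrix changes $\alpha(x)^T\beta_1(a)$ by at most the Euclidean norm of the change in the corresponding block of $M\vartheta$. Replacing all of them in turn changes it by at most $\sqrt J\,\|M(\vartheta-\vartheta')\|$. With $M_i=M(X_i,A_i)$ and $\boldsymbol\eta_i=(\eta_{ik})_k$, vector contraction and the Cauchy–Schwarz inequality give
$$
\mathcal R_n(\{\alpha^T\beta_1\})\le\frac{G\sqrt{2J}\sqrt{Jw}}n\,\mathbb E\Big\|\sum_iM_i^T\boldsymbol\eta_i\Big\|\le\sqrt2\,(Jw)^{3/2}Gc_2\sqrt{\frac Kn}.
$$
This last computation follows Maurer's treatment of operator-valued kernels. The same bound holds for $\alpha^TWa$, whose treatment encoder has a single layer. Since $4\sqrt2<6$, substitution in (8) gives $\mathcal E(\hat\theta)\le\tilde\rho_n$.

Fix a sample in this event and put $v=2\tilde\rho_n/p_{\mathcal A}$. Lemma 1 gives $\mathbb E\ell_{\hat d}^2\le v$, which proves the first claim. Under (2), for every $t>0$,
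$$
\mathbb E\ell_{\hat d}\le t\,\mathbb P(0<\ell_{\hat d}\le t)+\mathbb E\ell_{\hat d}^2/t\le C_0t^{1+\gamma}+v/t.
$$
Taking $t=v^{1/(2+\gamma)}$ proves the second claim. ∎

### S.3. Proof of Theorem 3

In (a)–(c), let $\Theta$ consist of all bias-free parameters satisfying (3) and $\|W\|\le1$. The treatment is independent of $X$, the true $m$ is zero, and $|Y|\le1$. Each $X$ is a standard basis vector or a sum of two distinct ones. Thus $|Q_\theta|\le2+2\sqrt{2K}\le5\sqrt K$, and $C=12\sqrt K$ is valid.

Every true function below can be realized with $W=0$. Alternatively, the linear encoders in (a) and (c) can be placed in $W$, and (b) has no single treatments. The examples therefore also apply if $\beta_1$ is required to vanish on single treatments.

We draw an unknown index uniformly at random. A probability bound on average over this index then holds for at least one of its values. We also use that $F\in[0,1]$ and $\mathbb EF\ge1/4$ imply $\mathbb P(F\ge1/8)\ge1/8$.

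**(a)** Let $N$ be a power of two in $(2n,4n]$, and let $p=N-1$. Take the nonconstant columns $v_1,\dots,v_p$ of the Sylvester–Hadamard matrix of order $N$. They are orthogonal, and each has $N/2$ entries equal to $1$ and $N/2$ equal to $-1$.

For $s\in\{\pm1\}^p$, let the $j$th column of $T_1\in\mathbb R^{2N\times p}$ be $(v_j,0)/\sqrt N$ if $s_j=1$, and $(0,v_j)/\sqrt N$ otherwise. Let $T_2=(\mathbf 1_N^T,-\mathbf 1_N^T)/\sqrt{2N}$. Both matrices have norm one, and $\alpha(e_j)=T_2\sigma(T_1e_j)=s_j/\sqrt8$.

Let $X$ be uniform on $\{e_1,\dots,e_p\}$, let $A$ be uniform on $\{(1,0),(0,1)\}$, and take $\beta(a)=(a^1-a^2)/\sqrt2$. Then
$$
Q^*(e_j,a)=s_j(a^1-a^2)/4,
$$
and we set $Y=Q^*(X,A)$. The two treatments always differ by $1/2$, which gives (1) and (2).

At least half of the $e_j$ are absent from the sample, and their signs remain uniform given the data. The fraction $F$ of points at which the rule errs thus has mean at least $1/4$. The value reduction is $F/2$, which proves (a).

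**(b)** Let $k\ge2$ be the smallest integer with $\binom{2k}k\ge2(n+1)$. Put $K=2k$, and let $A$ be uniform on the set $\mathcal A$ of combinations with exactly $k$ treatments. Then $K=O(\log(n+1))$ and $|\mathcal A|\le8(n+1)$.

Let $X=1$ and $\alpha(x)=x$. For $b\in\mathcal A$, the vector $u=\{b-(1-1/k)\mathbf 1_K\}/\sqrt K$ has norm at most one, and on $\mathcal A$,
$$
\beta(a)=\sigma(u^Ta)=K^{-1/2}\sigma(b^Ta-k+1)=K^{-1/2}\,\mathbb I(a=b).
$$
Set $Y=\beta(A)$. Let $a_0$ be the treatment that the rule selects when it sees $A_1,\dots,A_n$ with all outcomes zero. The rule can select $b$ only if $b\in\{a_0,A_1,\dots,A_n\}$. This set is independent of $b$, so it contains $b$ with probability at most $(n+1)/|\mathcal A|\le1/2$. Every other selection loses $K^{-1/2}$.

**(c)** We use Assouad's hypercube method (see Tsybakov, 2009). Let $X=e_0+e_j\in\mathbb R^{q+1}$, with $j$ uniform on $\{1,\dots,q\}$. Assign $(1,0)$ with probability $p_{\mathcal A}$, and each of $(0,0)$ and $(0,1)$ with probability $(1-p_{\mathcal A})/2$.

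Put $\mu=\{q/(8np_{\mathcal A})\}^{1/2}$, so that $\mu\sqrt q\le1/2$. For $s\in\{\pm1\}^q$, take
$$
\alpha(x)=\Big(\mu\sum_{j=1}^qs_jx_j,\ x_0\Big),\qquad\beta(a)=(a^1,-a^2).
$$
Both maps have norm one, and $Q^*(e_0+e_j,a)=\mu s_ja^1-a^2$. Let $Y\in\{\pm1\}$ have this conditional mean. The treatments $(0,0)$ and $(0,1)$ always differ by one, so (1) holds with $C_0=1$.

Two sample laws that differ only in $s_j$ have Kullback–Leibler divergence
$$
\frac{np_{\mathcal A}}q\,\mu\log\frac{1+\mu}{1-\mu}\le\frac{4np_{\mathcal A}\mu^2}q=\frac12.
$$
By Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, their total variation distance is at most $1/2$. Every estimate of $s_j$ therefore errs with probability at least $1/4$.

Estimate $s_j$ by $1$ if the rule selects $(1,0)$ at $e_0+e_j$, and by $-1$ otherwise. Each error costs at least $\mu$ at that point. If $F$ is the fraction of errors, then $\mathbb EF\ge1/4$ and the value reduction is at least $\mu F$. This proves (c).

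**(d)** Let $X=1$, let $A$ be uniform on $\{0,1\}$, and consider $Q_\theta(x,a)=\theta xa$ with $|\theta|\le1$. For $0<\mu<1/2$, let $Y=A(\mu+\xi)$, where $\xi$ is independent of $A$, equals each of $\pm1$ with probability $\mu^2/2$, and is otherwise zero. We may take $c_1=\mu^2$, $c_2=1$ and $C=5$.

Put $k=\lfloor n\mu\rfloor+1$. Consider the event that the first $k$ observations have $(A,\xi)=(1,-1)$ and no later one has $(A,\xi)=(1,1)$. Its probability is
$$
\pi_n=(\mu^2/4)^k(1-\mu^2/4)^{n-k}.
$$
On this event, $\sum_iA_iY_i<0$. Hence $\hat\theta<0$ and the value reduction is $\mu$.

Take $\epsilon_n=\pi_n/3$. Then $n^{-1}\log(1/\epsilon_n)$ converges to
$$
\tau(\mu)=\mu\log(4/\mu^2)-(1-\mu)\log(1-\mu^2/4),
$$
and so $2\rho_n^{1/2}\to2\mu\{2\tau(\mu)\}^{1/4}$. Since $\tau(\mu)\to0$ as $\mu\to0$, we can fix $\mu$ so that this limit is less than $\mu$, or indeed less than any given positive multiple of $\mu$. For all large $n$, the first part of (4) then fails with probability at least $3\epsilon_n>2\epsilon_n$. ∎
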